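# Condition-Based Production with Limited Re-Optimization: Lower Bounds and Matching Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A machine that produces faster also wears faster, at a base rate that is unknown at installation. Drent, Drent, and Arts (2023) control such a machine with a table that maps condition and time to a production rate, and they recompute this table $N$ times before planned maintenance. We ask how close any policy with $N$ re-optimizations can come to an Oracle that knows the base rate.

**Methodology/Results:** We let the failure threshold and the horizon both equal $n$, with convex maintenance costs that may scale with $n$. We assume that revenue is strongly concave in the load, and that the base rate has a density bounded away from zero on a bounded support, on which the deterministic optimal load is interior. The answer depends on the *wear target*, the optimal terminal deterioration in the deterministic problem as a function of the base rate. The smallest expected regret has order $(N+1)(n^{\theta/(N+1)}-1)$, uniformly in $N$. Here $\theta=1$ if the target falls anywhere, and $\theta=1/3$ if it is nondecreasing with a flat part. If it rises with slope bounded away from zero, the order is $\log n$, even for $N=0$. The lower bounds allow arbitrary tables and adaptively timed re-optimizations. In all three cases, the certainty-equivalent policy has regret at least of order $n/(N+1)$.

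**Managerial Implications:** Under these assumptions, geometrically spaced re-optimizations achieve the best possible order, and the maintenance cost determines how many are needed. In the bang-bang regime, which we treat separately, a single table suffices when maintenance costs are bounded. With quadratic costs, every single table can have linear regret.

## 1. Introduction

Gearboxes, cutting tools, and filters wear at a pace that depends on how hard they are used. When maintenance dates are fixed in advance, a decision maker (DM) can use the production rate to influence the condition in which a machine reaches its next maintenance moment. This practice is known as condition-based production (uit het Broek et al. 2020). It is complicated by differences between units, because the DM does not know how quickly a newly installed unit will deteriorate.

Drent et al. (2023) model this situation with a controlled Poisson process whose base rate is unknown. For a known base rate, the optimal policy is a *table* that assigns a production rate to each deterioration level and each time. For an unknown base rate, they propose a certainty-equivalent (CE) policy. At $N$ equally spaced moments, it estimates the base rate and installs the table that would be optimal if the estimate were correct. Their simulations show small losses relative to an Oracle that knows the base rate. When the optimal policy is bang-bang, they recommend not re-optimizing at all.

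This paper determines how far that design can be improved. We keep the limit of $N$ re-optimizations, but let the DM choose any tables and any moments, using all the data she has collected. The difficulty is that a fixed table can itself learn. The current deterioration level carries information about the base rate, and a table can steer the machine so that this information is preserved. A lower bound must account for every such scheme.

How much a table can learn depends on where the Oracle would like each unit to end up. Under a fixed table, a fragile unit accumulates stochastically more deterioration than a durable one. If the Oracle wants the same ordering, one table is enough. If it wants all units to end at the same level, the table must separate them temporarily, at a cost. If it wants the opposite ordering, no table can comply.

Let $n$ denote both the failure threshold and the horizon. We make three contributions, of which the first two hold under Assumptions 1 and 2 (strongly concave revenue, bounded base rates, and interior loads).

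1. We prove lower bounds on the regret of every policy with $N$ re-optimizations. For fixed $N$, they have order $\log n$, $n^{1/(3N+3)}$, and $n^{1/(N+1)}$ in the three situations above. They also apply to the Gamma priors of Drent et al. (2023).
2. We construct explicit policies that match these bounds up to constants independent of $n$ and $N$. The CE policy has regret at least of order $n/(N+1)$. With the usual preventive and corrective maintenance costs and one re-optimization, its linear regret can thus be reduced to order $n^{1/6}$, and no further.
3. We delimit the recommendation for the bang-bang regime. A single table has bounded regret when maintenance costs are bounded. In an example with quadratic costs, every single table has linear regret, whereas one re-optimization gives bounded regret.

We discuss related work in §2 and introduce the model in §3. The optimal regret is derived in §4 and compared with the CE policy in §5. We conclude in §6. Appendix A contains the proofs.

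## 2. Literature Review

Our work relates to condition-based production, to intensity control in revenue management, and to learning with few policy updates.

In the first stream, uit het Broek et al. (2020) characterize optimal production under deterministic deterioration. Drent et al. (2023) is the work closest to ours. We use their model, their optimality equation, their concavity result, and their Bayesian update. They evaluate the CE policy by simulation and do not bound its regret. Moradi et al. (2026) prove that the regret of an estimated Oracle policy vanishes asymptotically when the decision is the timing of replacement.

The model resembles the pricing model of Gallego and van Ryzin (1994), which Araman and Caldentey (2009) and Farias and Van Roy (2010) study with an unknown arrival rate. Besbes and Maglaras (2012) use feedback to track a target trajectory under limited demand information. For known demand, Jasin (2014) obtains logarithmic loss by spreading deviations over the remaining horizon. Our Lemma 4 uses the same idea. Logarithmic lower bounds for learning a parameter are also familiar (Broder and Rusmevichientong 2012).

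Limits on updating have been studied for bandits (Perchet et al. 2016; Gao et al. 2019) and for pricing (Cheung et al. 2017; Simchi-Levi et al. 2019). Geometric update times, and lower bounds that find one overly long phase, come from this literature. There, a policy cannot react to new observations between updates, whereas a table reacts to every shock.

The nearest results with feedback between updates concern online linear programming. For finitely many request types, Li et al. (2024) obtain regret $O(T^{(1/2+\epsilon)^{M-1}})$ by solving $M$ linear programs and updating auxiliary counters in between. For continuous distributions, Gao et al. (2024) obtain $O(T^{1/3})$ by restarting a dual subgradient method once. These upper bounds concern different models and are not formally comparable to ours. We know of no earlier work that determines the optimal dependence of regret on the number of feedback tables and on a terminal cost.

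Two further ideas are borrowed. Using the controlled state to carry information goes back to Witsenhausen (1968), and it is related to finite-memory estimation (Leighton and Rivest 1986). The potential function in Lemma 3 is of the kind used in dual averaging (Nesterov 2009).

## 3. Problem Formulation

In the model of Drent et al. (2023), production rate $s$ earns revenue at rate $r(s)$ and causes unit shocks at rate $\lambda f(s)$. We take $f$ continuous and strictly increasing with $f(0)=0$, and work with the *load* $u=f(s)$ and the revenue function $R=r\circ f^{-1}$. By rescaling the base rate $\lambda$, we let $u\in[0,1]$.

The failure threshold and the horizon both equal an integer $n$. Any other fixed ratio reduces to this case by changing the time unit. Time runs forward. The deterioration level $X_t$ starts at zero and has intensity $\lambda u_t$, and the load is zero once $X_t=n$. A policy $\pi$ earns

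$$J^\pi_\lambda=\mathbb E\Big[\int_0^nR(u_t)\,dt-c_m(X_n)\Big].$$

**Assumption 1.**

(i) *$R$ is continuous and increasing on $[0,1]$, with $R(0)=0$. On $(0,1)$ it is twice continuously differentiable, with $R''\le-\kappa<0$.*

(ii) *The maintenance cost is $c_m(x)=n\,h(x/n)+b_n(x)$. The function $h$ is nondecreasing, convex, and Lipschitz on $[0,1]$. The function $b_n$ is nondecreasing and convex, with $0\le b_n\le\bar b$.*

Part (i) covers the functions $r(s)=s^\nu$ and $f(s)=s^\gamma$ of Drent et al. (2023) when $\nu<\gamma$. The case $\nu\ge\gamma$ is bang-bang and is treated in §5.2. Fixed preventive and corrective costs correspond to $h=0$.

**Definition 1 (Policy with $N$ re-optimizations).** Let $\mathcal F_t$ be generated by the shocks up to time $t$ and an independent random seed. A table is a measurable map $\phi:\{0,\dots,n\}\times[0,n]\to[0,1]$ with $\phi(n,\cdot)=0$. A policy with $N$ re-optimizations consists of stopping times $0=\tau_0\le\dots\le\tau_{N+1}=n$ and $\mathcal F_{\tau_j}$-measurable tables $\phi_j$. It uses the load $u_t=\phi_j(X_{t-},t)$ during phase $j$, that is, for $\tau_j<t\le\tau_{j+1}$.

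The Oracle knows $\lambda$, but not the future shocks. It uses the optimal table $\phi^*_\lambda$ and earns $J^*_\lambda$. We write $\mathrm{Reg}_\lambda(\pi)=J^*_\lambda-J^\pi_\lambda\ge0$. The base rate is a draw $\Lambda$ from a known prior, and our object of study is

$$\mathrm{Reg}^*(n,N)=\inf_\pi\mathbb E[\mathrm{Reg}_\Lambda(\pi)],$$

where the infimum is over policies with $N$ re-optimizations.

The deterministic version of the problem is

$$\max\{R(u)-h(\lambda u):\ 0\le u\le1,\ \lambda u\le1\}.$$

Its maximizer $u^*(\lambda)$ is unique and continuous in $\lambda$. We call $v(\lambda)=\lambda u^*(\lambda)$ the *wear target*. It is the fraction of the machine's life that should be used by the maintenance moment.

**Assumption 2.** *The prior is supported on a compact interval $I\subset(0,\infty)$, where it has a density bounded away from zero. Moreover, $0<u^*(\lambda)<1$ on $I$.*

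**Definition 2 (Regimes).** The wear target is

- *rising* if, for some $c>0$, we have $v(\mu)-v(\lambda)\ge c(\mu-\lambda)$ for all $\lambda<\mu$ in a neighborhood of $I$;
- *flat* if $v$ is nondecreasing on a neighborhood of $I$ and constant on a subinterval of $I$ of positive length;
- *falling* if $v(\lambda)>v(\mu)$ for some $\lambda<\mu$ in $I$.

We fix a compact interval $I'\subset(0,\infty)$ that contains $I$ in its interior. We take it small enough that $0<u^*<1$ on $I'$ and that it lies in any neighborhood on which $v$ is assumed monotone. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $R$, $h$, $\bar b$, $I'$, and the prior. We assume that $n$ exceeds such a constant.

Let $p(\lambda)=R'(u^*(\lambda))/\lambda$ be the shadow price of a shock, and define

$$B_\lambda(z)=h(z)-h(v(\lambda))-p(\lambda)\big(z-v(\lambda)\big).$$

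**Lemma 1.** *On $I'$, the function $u^*$ is strictly decreasing and bi-Lipschitz, and $v$ and $p$ are Lipschitz. For $\lambda,\mu\in I'$, we have $B_\lambda\ge0$ on $[0,1]$ and*

$$B_\lambda(v(\mu))\le C\Big|\int_\lambda^\mu|v(\mu)-v(y)|\,dy\Big|\le C(\mu-\lambda)^2.\tag{1}$$

The regime can often be read from the primitives.

**Proposition 1.**

(i) *If $h=0$, then $v=1$ on $I'$, so the target is flat.*

(ii) *If $h$ is twice continuously differentiable and $v(\lambda)<1$, then $v'(\lambda)$ has the sign of $-R'(u)-uR''(u)$ at $u=u^*(\lambda)$.*

For power functions, the target therefore falls as soon as a smooth maintenance cost makes it optimal to stop short of the failure threshold. Rising targets occur when revenue saturates. For example, $R(u)=2u-u^2$ and $h(z)=z$ give $v(\lambda)=\lambda-\lambda^2/2$, which rises on $(0,1)$ and falls on $(1,2)$.

## 4. Limited Re-Optimization: Analytical Results

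We first construct policies, then prove that they cannot be improved in order. Assumptions 1 and 2 are in force.

### 4.1. Tables That Learn

Let $\mathscr U=[u_-,u_+]=u^*(I')$. Extend $h$ to the real line, as a constant below zero and with slope

$$L_0=\max\{\mathrm{Lip}(h),\ R(1)/(u_-\min I')\}$$

above one. This also extends $B_\lambda$. For fixed $\lambda\in I$, we drop the argument of $u^*$, $v$, and $p$, and write $e_t=u_t-u^*$. Define

$$\ell_\lambda(u)=R(u^*)+R'(u^*)(u-u^*)-R(u),$$

$$\bar J_\lambda(x,t)=(n-t)\big(R(u^*)-pv\big)+n\big(pv-h(v)\big)-px.$$

The *loss* of a policy that starts at level $x$ at time $t$ is

$$\mathcal L_\lambda=\mathbb E\Big[\int_t^n\ell_\lambda(u_s)\,ds+nB_\lambda(X_n/n)\Big].$$

It is convenient to allow negative starting levels, with $b_n(x)=b_n(0)$ for $x<0$. We also use a *virtual system*, which keeps running beyond level $n$.

**Lemma 2.** *We have $B_\lambda\ge0$ on $\mathbb R$ and $\frac\kappa2(u-u^*)^2\le\ell_\lambda(u)\le C(u-u^*)^2$ on $[0,1]$. From any level $x\le n$ at time $t$, the following hold.*

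(i) *Every policy earns at most $\bar J_\lambda(x,t)-\mathcal L_\lambda$.*

(ii) *Suppose a policy uses loads in $\mathscr U$ and has loss $\mathcal L_\lambda$ in the virtual system. Applied to the real system and switched off at failure, it earns at least $\bar J_\lambda(x,t)-\mathcal L_\lambda-\bar b$.*

The regret is thus at most the virtual loss plus $\bar b$, so the rest of this subsection concerns the virtual system.

Our tables have three ingredients: a continuous nonincreasing function $V$ on $\mathscr U$, a guess $\hat u\in\mathscr U$, and a width $w(t)\ge1$. They take the form

$$\phi(x,t)=\arg\max_{u\in\mathscr U}\int_{u_-}^u\big[tV(y)-x-w(t)(y-\hat u)\big]\,dy.\tag{2}$$

The load solves $x=tV(u)+w(t)(\hat u-u)$ when this is possible, and is an endpoint of $\mathscr U$ otherwise. Each load thus has its own trajectory of deterioration levels, and the table chooses the load whose trajectory passes through the current state. Put $\beta=\frac12\min\{1,\min I\}$.

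**Lemma 3.** *Let $\lambda\in I$. Suppose that $V(y)+\eta y$ is nonincreasing for some $\eta\ge0$, that $V(u^\circ)=\lambda u^\circ$ for some $u^\circ\in\mathscr U$, and that $w$ is $\beta$-Lipschitz. Define*

$$W(x,t)=\max_{u\in\mathscr U}\int_{u^\circ}^u\big[tV(y)-x-w(t)(y-\hat u)\big]\,dy\ge0.$$

*If table (2) is used on $[a,b]$ from level $x$, then*

$$\mathbb E\Big[W(X_b,b)+\frac\lambda2\int_a^b(u_t-u^\circ)^2dt\Big]\le W(x,a)+\int_a^b\Big[\frac{(\hat u-u^\circ)^2w'(t)^2}{\lambda}+\frac{\lambda}{2(w(t)+\eta t)}\Big]dt.$$

The two terms in the last integral describe a trade-off. Wide tables are costly because the trajectories must be spread out and brought back together. Narrow tables are costly because they overreact to individual shocks.

The simplest choice is $V\equiv v(\mu)$, $\hat u=u^*(\mu)$, and $w(t)=1+\beta(n-t)$. We call it the *steering table for $\mu$*.

**Lemma 4.** *Let $\lambda,\mu\in I$ and $a\le n/2$. From any integer level $x$ at time $a$, the steering table for $\mu$ has*

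$$\mathcal L_\lambda\le C\Big(\log n+n(\mu-\lambda)^2+\frac{(x-a\,v(\lambda))^2}{n}\Big).$$

When $v$ is nondecreasing, we can do better by building the whole wear target into the table, through $V(u^*(\mu))=v(\mu)$ for $\mu\in I'$. The next result covers both constructions.

**Proposition 2.** *Let $0=t_0<t_1<\dots<t_{M+1}=n$ be deterministic. Put $a_j=\max\{t_j,1\}$, and suppose that $\rho_j=t_{j+1}/a_j\ge8$ for $j=0,\dots,M$. The following bounds hold uniformly over $\lambda\in I$.*

(i) *Some policy that re-optimizes at $t_1,\dots,t_M$ has regret at most $C\sum_j\rho_j$.*

(ii) *If $v$ is nondecreasing on $I'$, some such policy has regret at most $C\sum_j\rho_j^{1/3}$.*

(iii) *If the target is rising, a single table has regret at most $C\log n$.*

The intuition for the cube root is as follows. At time $a$, the base rate is known to within about $a^{-1/2}$. If a table of width $w$ is kept until time $b$, the two costs in Lemma 3 are about $w^2/(ab)$ and $b/w$. They balance at $w=a^{1/3}b^{2/3}$, where both equal $(b/a)^{1/3}$.

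### 4.2. How Long a Table Can Be Used

We first relate the regret against the Oracle to the load error $e_t$.

**Lemma 5.** *For $\lambda\in I$ and all $(x,t)\in\{0,\dots,n\}\times[0,n]$,*

$$|\phi^*_\lambda(x,t)-u^*(\lambda)|\le C\Big(\sqrt{\frac{\log n}{n}}+\frac{x+t}{n}\Big).\tag{3}$$

*Every policy satisfies*

$$\mathrm{Reg}_\lambda(\pi)\ge\frac\kappa2\,\mathbb E\int_0^n\big(u_t-\phi^*_\lambda(X_t,t)\big)^2dt,\tag{4}$$

$$\mathrm{Reg}_\lambda(\pi)\ge\max\Big\{\frac\kappa2\,\mathbb E\int_0^ne_t^2\,dt-C\log n,\ \ \frac\kappa4\,\mathbb E\int_0^{\sqrt n}e_t^2\,dt-C\Big\}.\tag{5}$$

Next, we select a set $I_0\subseteq I$ of positive measure on which learning is hard. In the flat regime, $I_0$ is an interval on which $v$ is constant. In the falling regime, we choose $I_0$ such that

$$v(\lambda)-v(\mu)\ge c(\mu-\lambda)\quad\text{for all }\lambda<\mu\text{ in }I_0.\tag{6}$$

Such a set exists because the Lipschitz function $v$ has a negative derivative on a set of positive measure. Hence, for some $k$, the points at which all difference quotients over distances below $1/k$ are at most $-1/k$ have positive measure. We intersect this set with a suitable interval shorter than $1/k$. In all other cases, $I_0=I$.

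Let $\mathbb P_0$ and $\mathbb E_0$ refer to the prior with density proportional to $e^{-\lambda}$ on $I_0$, and let $e_t=u_t-u^*(\Lambda)$. Since regret is nonnegative for every base rate,

$$\mathbb E[\mathrm{Reg}_\Lambda(\pi)]\ge c\,\mathbb E_0[\mathrm{Reg}_\Lambda(\pi)].\tag{7}$$

The following lemma says that no policy can locate the base rate much more precisely than $(1+\tau)^{-1/2}$ by time $\tau$.

**Lemma 6.** *Let $\tau\le n$ be a stopping time and $\epsilon>0$ a constant. Let $G\ge0$ be a measurable function on $I_0$, chosen on the basis of $\mathcal F_\tau$. If $\int_{I_0}G(\lambda)\,d\lambda\le\epsilon/\sqrt{1+\tau}$ for every history, then $\mathbb E_0[G(\Lambda)]\le C\epsilon$.*

Set $\theta=1/3$ in the flat regime and $\theta=1$ in the falling regime. The key step limits the length of a phase in terms of the error incurred during that phase.

**Proposition 3.** *In the flat and falling regimes, every phase of every policy satisfies*

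$$\mathbb E_0\Big[\log\frac{1+\tau_{j+1}}{1+\tau_j}\Big]\le\frac1\theta\log\Big(1+\mathbb E_0\int_{\tau_j}^{\tau_{j+1}}e_t^2\,dt\Big)+C.$$

The reason differs between the regimes.

1. **Falling target.** Under one table, the deterioration paths of different units can be coupled so that they never cross. Their order is opposite to that of their targets, so only a narrow range of base rates can stay on target.
2. **Flat target.** A small error confines all units to a narrow band of levels. Different base rates need different loads, so each can use only a small part of this band. Keeping a Poisson process within so few levels requires frequent corrections, and these are themselves load errors.

### 4.3. The Optimal Regret

The logarithms on the left of Proposition 3 add up to $\log(1+n)$. Combining this fact with Proposition 2 yields our main result. Define

$$\Gamma_\theta(n,N)=(N+1)\big(n^{\theta/(N+1)}-1\big).$$

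We write $A\asymp B$ if $cB\le A\le CB$.

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $n$ and all $N\ge0$,*

$$\mathrm{Reg}^*(n,N)\asymp\begin{cases}\log n&\text{if the wear target is rising},\\ \Gamma_{1/3}(n,N)&\text{if it is flat},\\ \Gamma_1(n,N)&\text{if it is falling}.\end{cases}$$

*The constants do not depend on $n$ or $N$. The upper bounds are attained with deterministic re-optimization moments, and hold for each $\lambda\in I$.*

Theorem 1 has three consequences. First, timing the re-optimizations adaptively gains at most a constant factor. Second, a falling target requires three times as many tables as a flat target to reach the same power of $n$. Third, in both of these regimes, order $\log n$ re-optimizations are necessary and sufficient for logarithmic regret.

**Remark 1.** The lower bounds use the prior only through (7). They therefore hold for any prior whose density is bounded away from zero on $I$, whatever it does elsewhere. In particular, take any Gamma prior, fixed preventive and corrective costs, and $\nu<\gamma$. Choosing $I=[2,3]$ shows that every policy with $N$ re-optimizations has expected regret at least $c\,\Gamma_{1/3}(n,N)$.

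## 5. Value of Redesigning the Certainty-Equivalent Policy

### 5.1. Certainty-Equivalent versus Optimal Re-Optimization

The CE policy restricts both the tables and the moments at which they change. The next result separates these restrictions.

**Proposition 4.** *Under Assumptions 1 and 2, the following hold for all sufficiently large $n$ and all $N\ge0$.*

(i) *Any policy that uses an Oracle table $\phi^*_\mu$, for a fixed $\mu\in I$, until time $n/(N+1)$ has expected regret at least $cn/(N+1)$. This includes the CE policy.*

(ii) *In the flat and falling regimes, the smallest expected regret with $N$ equally spaced re-optimizations has order $(n/(N+1))^\theta+\log n$.*

**Table 1.** Order of the expected regret for fixed $N$.

| Wear target | CE policy | Best tables, equal spacing | Best tables, best spacing |
|---|---|---|---|
| Rising | $n$ | $\log n$ | $\log n$ |
| Flat | $n$ | $n^{1/3}$ | $n^{1/(3N+3)}$ |
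| Falling | $n$ | $n$ | $n^{1/(N+1)}$ |

With a rising target, the whole improvement in order comes from better tables. With a falling target, no improvement in order is possible without better timing. With a flat target, both matter. Table 1 is consistent with the small percentage losses simulated by Drent et al. (2023), because a linear regret can have a small coefficient.

### 5.2. Robustness of Bang-Bang Policies

We now drop Assumptions 1(i) and 2. Instead, we suppose that $R(u)\le uR(1)$ on $[0,1]$, with $R(0)=0$ and $R(1)>0$. This is the bang-bang condition of Drent et al. (2023). Their recommendation to use $N=0$ rests on experiments with fixed preventive and corrective costs. A single table does suffice for such costs, but not for all the convex costs in their model.

**Proposition 5.**

(i) *If $h=0$, producing at full load until failure has regret at most $\bar b$, for every $\lambda>0$ and every $n$.*

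(ii) *Let $R(u)=u$ and $c_m(x)=x^2/(2n)$, and let $\Lambda$ be uniform on $[2,3]$. Then*

$$\mathrm{Reg}^*(n,0)=\frac n2\,\mathrm{Var}(1/\Lambda)+o(1),\qquad\mathrm{Reg}^*(n,1)=O(1).$$

In part (ii), the Oracle stops fragile units at lower deterioration levels than durable ones. This is again an ordering that no single table can produce.

## 6. Concluding Remarks

We studied how well condition-based production can adapt to an unknown base rate when the production table is replaced only $N$ times. For strongly concave revenue, bounded base rates, and interior loads, we found the optimal order of the regret in three regimes. They are distinguished by whether fragile units should end with more, equal, or less deterioration than durable ones. A DM can identify her regime by solving a one-dimensional deterministic problem.

Our results give orders of growth, and we have not evaluated the policies numerically at small failure thresholds. The upper bounds require bounded base rates, although the lower bounds do not. For a target that is strictly increasing near $I$ with slope not bounded away from zero, our proofs only place the regret between the orders $\log n$ and $\Gamma_{1/3}(n,N)$. We leave its exact order open.

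## Appendix A. Proofs of Statements

We construct all processes from a unit-rate Poisson point process $\Pi$ on $[0,\infty)^2$, independent of $\Lambda$ and the seed. A point $(t,y)$ causes a shock if $y\le\lambda u_t$. Let $U_t=\int_0^tu_s\,ds$. Given $\lambda$, the process $X_t-\lambda U_t$ is a martingale. Its increment over an interval of length $L$ has conditional variance at most $\lambda L$.

### A.1. Proof of Lemma 1

Since $0<u^*(\lambda)<1$, the point $v(\lambda)$ is a local maximizer of $R(z/\lambda)-h(z)$ on $[0,1]$. The first term has derivative $p(\lambda)$ there. Thus $p(\lambda)$ is a subgradient of $h$ on $[0,1]$ at $v(\lambda)$, which gives $B_\lambda\ge0$.

For $\lambda<\mu$, put

$$l=\log\frac\mu\lambda,\qquad l_1=\log\frac{u^*(\lambda)}{u^*(\mu)},\qquad l_2=\log\frac{R'(u^*(\mu))}{R'(u^*(\lambda))}.$$

Then $\log(v(\mu)/v(\lambda))=l-l_1$ and $\log(p(\mu)/p(\lambda))=l_2-l$. Subgradients are monotone, so $(l-l_1)(l_2-l)\ge0$. Hence $l$ lies between $l_1$ and $l_2$.

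The set $u^*(I')$ is a compact subinterval of $(0,1)$. On it, $R'$ and $-R''$ are bounded above and away from zero. Each of $l_1$ and $l_2$ therefore equals $u^*(\lambda)-u^*(\mu)$ times a factor in $[c,C]$. It follows that $u^*(\lambda)-u^*(\mu)\asymp\mu-\lambda$, and that $v$ and $p$ are Lipschitz.

The function $y'\mapsto h(v(y'))-p(y)v(y')$ is minimized at $y'=y$. Thus $(h\circ v)'=pv'$ almost everywhere. The Lipschitz function $y\mapsto B_y(v(\mu))$ consequently has derivative $-p'(y)(v(\mu)-v(y))$ almost everywhere. It vanishes at $\mu$, and integration gives (1). ∎

### A.2. Proof of Proposition 1

If $h=0$, then $u^*(\lambda)=\min\{1,1/\lambda\}$. Since $u^*<1$ on $I'$, we have $v=1$ there.

In case (ii), the first-order condition is $R'(u^*)=\lambda h'(\lambda u^*)$. By the implicit function theorem and Lemma 1, $u^*$ is differentiable with negative derivative. Multiplying the condition by $u^*$ gives $u^*R'(u^*)=vh'(v)$. Differentiating yields

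$$\big(R'(u^*)+u^*R''(u^*)\big)(u^*)'=\big(h'(v)+vh''(v)\big)v'.$$

The factor multiplying $v'$ is at least $p>0$. ∎

### A.3. Proof of Lemma 2

Concavity gives $0\le p\le R(u^*)/(\lambda u^*)\le L_0$, so $B_\lambda$ remains nonnegative outside $[0,1]$. The lower bound on $\ell_\lambda$ is strong concavity. The upper bound follows from Taylor's theorem on a fixed neighborhood of $\mathscr U$ and from boundedness elsewhere.

In both the real and the virtual system, $\mathbb E\int_t^n\lambda u_s\,ds=\mathbb E[X_n]-x$. Substituting the definitions of $\ell_\lambda$ and $B_\lambda$ gives

$$\mathbb E\Big[\int_t^nR(u_s)\,ds-nh(X_n/n)\Big]=\bar J_\lambda(x,t)-\mathcal L_\lambda.$$

Part (i) follows because $b_n\ge0$.

For (ii), note that $R(u)\le L_0\lambda u$ on $\mathscr U$. The expected virtual revenue after reaching level $n$ is therefore at most $L_0\mathbb E[(X_n-n)^+]$. This equals the additional expected cost charged by the extension of $h$. The remaining cost $b_n$ is at most $\bar b$. ∎

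### A.4. Proof of Lemma 3

Write $d=\hat u-u^\circ$ and $e=\phi(x,t)-u^\circ$. The objective defining $W$ is strongly concave with modulus $w+\eta t$, and its maximizer is $\phi$. Hence $\phi$ is Lipschitz in $x$ with constant $1/(w+\eta t)$, and $\partial_xW=-e$. It follows that

$$W(x+1,t)-W(x,t)\le-e+\frac1{2(w+\eta t)}.$$

By the envelope theorem and the monotonicity of $V$, for almost every $t$,

$$\partial_tW=\int_{u^\circ}^{\phi}V(y)\,dy+w'\Big(de-\frac{e^2}2\Big)\le\lambda u^\circ e+w'\Big(de-\frac{e^2}2\Big).$$

We have $w'de\le\lambda e^2/4+d^2w'^2/\lambda$. Since $|w'|\le\lambda/2$, we also have $-w'e^2/2\le\lambda e^2/4$. Using $\phi\le1$, we obtain

$$\partial_tW+\lambda\phi\,\big[W(x+1,t)-W(x,t)\big]\le-\frac\lambda2e^2+\frac{d^2w'^2}\lambda+\frac\lambda{2(w+\eta t)}.$$

The function $W$ is Lipschitz and the jump rates are bounded, so Dynkin's formula completes the proof. ∎

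### A.5. Proof of Lemma 4

Let $2\delta>0$ be the distance from $u^*(I)$ to the endpoints of $\mathscr U$, and put $u^\circ=v(\mu)/\lambda$. By Lemma 1, $u^\circ$ is within $C|\mu-\lambda|$ of both $u^*(\lambda)$ and $\hat u$.

If $|u^\circ-u^*(\lambda)|>\delta$, then $|\mu-\lambda|\ge c$. Since $\ell_\lambda$ is bounded and $B_\lambda$ is Lipschitz, the loss is at most $C(n+|x-av(\lambda)|)$. The claim follows from $|y|\le n+y^2/n$.

Otherwise, Lemma 3 applies with $\eta=0$. Maximizing over all real $u$ gives

$$W(x,a)\le\frac{(x-av(\mu))^2}{w(a)}+w(a)(\hat u-u^\circ)^2.$$

Here $w(a)\asymp n$ and $\int_a^ndt/w(t)\le C\log n$. Thus $\mathbb E[W(X_n,n)]$ and $\mathbb E\int_a^n(u_t-u^\circ)^2dt$ both satisfy the bound in the statement.

Taking $u=u^\circ\pm\delta$ in the definition of $W$, and using $w(n)=1$, gives $W(X_n,n)\ge\delta|X_n-nv(\mu)|-1$. By (1),

$$nB_\lambda(X_n/n)\le Cn(\mu-\lambda)^2+C\big(W(X_n,n)+1\big).$$

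Finally, $\ell_\lambda(u_t)\le C(u_t-u^\circ)^2+C(\mu-\lambda)^2$. Adding these bounds proves the lemma. ∎

### A.6. Proof of Proposition 2

By Lemma 2, it suffices to bound the virtual loss. Let $\hat\lambda_0\in I$ be arbitrary. For $j\ge1$, let $\hat\lambda_j$ be the projection of $X_{t_j}/U_{t_j}$ onto $I$. All loads lie in $\mathscr U$, so $U_{t_j}\ge u_-t_j$. The martingale variance bound gives

$$\mathbb E[(\hat\lambda_j-\lambda)^2]\le C/a_j.\tag{8}$$

We also use that $\log n=\sum_j\log\rho_j\le3\sum_j\rho_j^{1/3}$, and that $t_M\le n/8$.

**Part (i).** Use the constant load $u^*(\hat\lambda_j)$ in each phase $j<M$, and the steering table for $\hat\lambda_M$ in the last phase. By (8), $E=\mathbb E\int_0^{t_M}e_t^2\,dt$ is at most $C\sum_{j<M}\rho_j$. The Cauchy–Schwarz inequality and the variance bound give

$$\mathbb E\big[(X_{t_M}-t_Mv(\lambda))^2\big]\le Cn(E+1).$$

Moreover, $n\,\mathbb E[(\hat\lambda_M-\lambda)^2]\le C\rho_M$. Applying Lemma 4 conditionally at time $t_M$ proves (i).

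**A terminal bound for parts (ii) and (iii).** Define $V(u^*(\mu))=v(\mu)$ for $\mu\in I'$. Then $V$ is nonincreasing, and Lemma 3 applies with $u^\circ=u^*(\lambda)$. Put

$$\Psi(z)=\max_{u\in\mathscr U}\int_{u^\circ}^u(V(y)-z)\,dy.$$

Given $z$, let $v(\mu)$ be the point of $v(I')$ nearest to $z$. If $z$ lies above or below $v(I')$, take $\mu$ to be the upper or lower endpoint of $I'$, respectively. Choosing $u=u^*(\mu)$ gives

$$\Psi(z)\ge\Big|\int_{u^*(\lambda)}^{u^*(\mu)}|V(y)-v(\mu)|\,dy\Big|+\delta|z-v(\mu)|,$$

with $\delta$ as in A.5. By (1) and the bi-Lipschitz property of $u^*$, the first term is at least $cB_\lambda(v(\mu))$. Since $B_\lambda$ is Lipschitz, we get $B_\lambda\le C\Psi$. If $w(n)=1$, then $W(x,n)\ge n\Psi(x/n)-1$, and hence

$$\mathcal L_\lambda\le C\Big(1+\mathbb E[W(X_n,n)]+\mathbb E\int_0^ne_t^2\,dt\Big).\tag{9}$$

**Part (iii).** For a rising target, Lemma 3 holds with some constant $\eta>0$. Take $w\equiv1$ and any $\hat u\in\mathscr U$. Then $W(0,0)\le1/2$, and the integral in Lemma 3 is at most $C\log n$. Now use (9).

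**Part (ii).** Let $\sigma=\min\{t,n-t\}$. In phase $j$, use table (2) with

$$\hat u_j=u^*(\hat\lambda_j),\qquad w_j(t)=1+\beta\min\{\sigma,\ a_j^{1/3}\sigma^{2/3}\}.$$

These widths are $\beta$-Lipschitz, with $w_0(0)=w_M(n)=1$. Put $d_j=\hat u_j-u^*(\lambda)$, so that $\mathbb E[d_j^2]\le C/a_j$. We have

$$w_j'(t)^2\le(a_j/\sigma)^{2/3},\qquad\frac1{w_j(t)}\le\frac1{1+\beta\sigma}+\frac1{\beta a_j^{1/3}\sigma^{2/3}}.$$

During phase $j$, we have $\sigma\le t_{j+1}$, and each value of $\sigma$ occurs at most twice. The integrals in Lemma 3 therefore have total expectation at most $C(\log n+\sum_j\rho_j^{1/3})$.

It remains to bound the change in $W$ at each $t_j$ with $1\le j\le M$. The width changes from $w^-=1+\beta t_j\rho_{j-1}^{-1/3}$ to $w^+=1+\beta t_j$. Since $\rho_{j-1}\ge8$, we have $w^+-w^-\ge\beta t_j/2$. At $u=u^\circ+e$, the objective defining $W$ changes by

$$(w^+d_j-w^-d_{j-1})e-(w^+-w^-)\frac{e^2}2\le\frac{(w^+d_j-w^-d_{j-1})^2}{\beta t_j}.$$

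Because $w^+\le2t_j$ and $w^-\le2t_j\rho_{j-1}^{-1/3}$, the right-hand side has expectation at most $C(1+\rho_{j-1}^{1/3})$.

Apply Lemma 3 conditionally in each phase and sum, including these changes and $W(0,0)\le1/2$. Inequality (9) then proves (ii). ∎

### A.7. Proof of Lemma 5

Let $J^*_\lambda(x,t)$ be the optimal profit from level $x$ at time $t$, and let $\Delta(x,t)=J^*_\lambda(x,t)-J^*_\lambda(x+1,t)$. We use two results of Drent et al. (2023, Lemma 1 and Proposition 1), which hold for nondecreasing convex maintenance costs. First,

$$-\partial_tJ^*_\lambda(x,t)=\max_{u\in[0,1]}\{R(u)-\lambda u\Delta(x,t)\}\quad\text{for }x<n,$$

with $J^*_\lambda(n,t)=-c_m(n)$ and $J^*_\lambda(x,n)=-c_m(x)$. The maximizer is $\phi^*_\lambda(x,t)$. Second, $J^*_\lambda$ is concave in $x$. After a shift, both results apply on the levels $-n,\dots,n$, since our extension of $c_m$ is nondecreasing and convex.

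By Dynkin's formula, the regret is the expected integral, until failure, of the amount by which $u_t$ falls short of this maximum. Strong concavity gives (4). After failure, both loads in (4) are zero.

Put $g=\bar J_\lambda-J^*_\lambda$. Lemma 2, and Lemma 4 with $\mu=\lambda$, give

$$0\le g(x,t)\le C\big(\log n+(x-vt)^2/n\big)\quad\text{for }t\le n/2.\tag{10}$$

The first bound in (5) follows from $g(0,0)\le C\log n$ and Lemma 2(i).

The function $g$ is convex in $x$, and $g(x+1,t)-g(x,t)=\Delta(x,t)-p$. Suppose that $x,t\in[0,n/4]$, and let $k=\lceil\sqrt{n\log n}+x+t\rceil$. For large $n$, the levels $x+k$ and $x+1-k$ lie in $[-n,n]$. Convexity and (10) yield

$$|\Delta(x,t)-p|\le\frac{\max\{g(x+k,t),\,g(x+1-k,t)\}}k\le\frac{Ck}n.$$

Since $u^*$ maximizes $R(u)-\lambda pu$, strong concavity gives $|\phi^*_\lambda-u^*|\le\lambda|\Delta-p|/\kappa$. This proves (3), which is trivial if $x$ or $t$ exceeds $n/4$.

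Since $\mathbb E[X_t^2]\le C(1+t)^2$, inequality (3) implies, for every $\mu\in I$ and every true base rate in $I$,

$$\mathbb E\big[(\phi^*_\mu(X_t,t)-u^*(\mu))^2\big]\le C\Big(\frac{\log n}n+\frac{(1+t)^2}{n^2}\Big).\tag{11}$$

The right-hand side has a bounded integral over $[0,\sqrt n]$. Restricting (4) to this interval and using $(y-z)^2\ge y^2/2-z^2$ gives the second bound in (5). ∎

### A.8. Proof of Lemma 6

By Fourier inversion, a Poisson variable $P_m$ with mean $m$ satisfies

$$\max_k\mathbb P(P_m=k)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-m(1-\cos y)}dy\le m^{-1/2}.\tag{12}$$

Run the policy with a standard exponential prior on $(0,\infty)$. Conditioning on $\Lambda\in I_0$ recovers $\mathbb P_0$. The likelihood of the history at the bounded stopping time $\tau$ is proportional to $\lambda^{X_\tau}e^{-\lambda U_\tau}$. The posterior is therefore Gamma with shape $1+X_\tau$ and rate $b=1+U_\tau\le1+\tau$. By (12), its density satisfies

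$$b\,\frac{(b\lambda)^{X_\tau}e^{-b\lambda}}{X_\tau!}\le\sqrt{b/\lambda}\le C\sqrt{1+\tau}\quad\text{on }I_0.$$

Thus the expectation of $G(\Lambda)\mathbf 1\{\Lambda\in I_0\}$ is at most $C\epsilon$. Dividing by the prior probability of $I_0$ completes the proof. ∎

### A.9. Proof of Proposition 3

Write $\tau=\tau_j$, $\tau'=\tau_{j+1}$, and $\phi=\phi_j$. Set all loads and tables to zero after time $n$. Define

$$a=1+\tau,\qquad\mathcal E=\int_\tau^{\tau'}e_t^2\,dt,\qquad Q=1+\mathbb E_0[\mathcal E].$$

For a number $A\ge2$, let

$$L=A^8Q^{1/\theta}a,\qquad D=\sqrt{AQL},\qquad F=\{\tau'\ge\tau+L\}.$$

The number $Q$ is deterministic, while $L$ and $D$ are $\mathcal F_\tau$-measurable. We will show that

$$\mathbb P_0(F)\le C/A.\tag{13}$$

This suffices. Indeed, (13) says that $Y=(\tau'-\tau)/(aQ^{1/\theta})$ satisfies $\mathbb P_0(Y\ge A^8)\le C/A$ for all $A\ge2$, so $\mathbb E_0\log(1+Y)\le C$. Moreover, $(1+\tau')/(1+\tau)\le Q^{1/\theta}(1+Y)$.

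**Step 1: The level stays near its target.** For $q\in[1/2,1]$, let

$$Z_q=X_{\tau+qL}-X_\tau-v(\Lambda)qL.$$

This is the sum of $\Lambda\int_\tau^{\tau+qL}e_t\,dt$ and a martingale increment. On $F$, the square of the first term is at most $CL\mathcal E$. The second term has conditional variance at most $CL$. Hence $\mathbb E_0[\mathbf 1_FZ_q^2/L]\le CQ$, and

$$\mathbb P_0(F,\ |Z_q|>D)\le C/A.\tag{14}$$

**Step 2: The falling regime.** For each $\lambda\in I_0$, let $X^\lambda$ start from $X_\tau$ at time $\tau$ and use the table $\phi$ forever, with base rate $\lambda$. Drive all these processes by the points of $\Pi$ after $\tau$. Measured from $\tau$, these points form a Poisson process independent of $\mathcal F_\tau$ and $\Lambda$. The real process agrees with $X^\Lambda$ until $\tau'$.

If $\lambda<\mu$ and the two processes are at the same level, every jump of $X^\lambda$ is also a jump of $X^\mu$. Jumps have size one, so $X^\lambda\le X^\mu$ at all times. By (6), the map

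$$\lambda\mapsto X^\lambda_{\tau+L}-X_\tau-v(\lambda)L$$

therefore has difference quotients of at least $cL$ on $I_0$. On every sample path, it lies in $[-D,D]$ on a set of measure at most $CD/L$.

Let $G(\lambda)$ be the probability, given $\mathcal F_\tau$, that its value at $\lambda$ lies in $[-D,D]$. Since $L=A^8Qa$, Fubini's theorem gives

$$\int_{I_0}G(\lambda)\,d\lambda\le\frac{CD}L\le\frac C{A\sqrt a}.$$

By Lemma 6, $\mathbb P_0(F,\ |Z_1|\le D)\le\mathbb E_0[G(\Lambda)]\le C/A$. Together with (14), this proves (13).

**Step 3: The flat regime.** Now $v$ is a positive constant on $I_0$, and $L=A^8Q^3a$. For $q\in[1/2,1]$, put $t=\tau+qL$ and

$$S(\lambda)=\big\{x\in\{0,\dots,n\}:\ |x-X_\tau-vqL|\le D,\ \ |\phi(x,t)-u^*(\lambda)|\le D/L\big\}.$$

These sets are determined by $\mathcal F_\tau$. Let $K=A^2Q\sqrt a$. On $F$, at least one of the following events occurs:

- (a) $|Z_q|>D$;
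- (b) $|\phi(X_t,t)-u^*(\Lambda)|>D/L$;
- (c) $|S(\Lambda)|>K$;
- (d) $X_t\in S(\Lambda)$ and $|S(\Lambda)|\le K$.

We show that each event, intersected with $F$, has probability at most $C/A$ on average over $q$ uniform on $[1/2,1]$.

*Event (a).* This is (14).

*Event (b).* On $F$, we have $\phi(X_t,t)=u_t$ for almost every $q$. The fraction of values of $q$ for which (b) holds is therefore at most $2\mathcal E/(L(D/L)^2)=2\mathcal E/(AQ)$. Its expectation is at most $2/A$.

*Event (c).* At most $2D+1$ levels satisfy the first condition in $S(\lambda)$, and that condition does not involve $\lambda$. By Lemma 1, each level satisfies the second condition on a set of base rates of measure at most $CD/L$. Hence

$$\int_{I_0}\frac{|S(\lambda)|}K\,d\lambda\le\frac{CD^2}{KL}=\frac C{A\sqrt a}.$$

Lemma 6 and Markov's inequality give $\mathbb P_0(|S(\Lambda)|>K)\le C/A$.

*Event (d).* Let $m=A^6Q^2a$. Then $K/\sqrt m=1/A$ and $m/L=1/(A^2Q)\le1/4$. In particular, $t-m\ge\tau$ is a stopping time. Condition on $\Lambda$ and on the history up to $t-m$, which fixes $S(\Lambda)$ and $X_{t-m}$.

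Use $\Pi$ to define a counting process on $(t-m,t]$ with intensity $\tilde\lambda_s=\Lambda u_s$ for $s\le\tau'$ and $\tilde\lambda_s=v$ afterwards. On $F$, its total count is $X_t-X_{t-m}$. By the likelihood ratio formula for counting processes (Brémaud 1981, Chapter VI), the relative entropy of its conditional law with respect to a rate-$v$ Poisson process is at most the conditional expectation of

$$\int_{t-m}^t\Big(\tilde\lambda_s\log\frac{\tilde\lambda_s}v-\tilde\lambda_s+v\Big)ds\le\int_{t-m}^t\frac{(\tilde\lambda_s-v)^2}v\,ds\le CH_q,$$

where $H_q=\int_{t-m}^t\mathbf 1\{s\le\tau'\}e_s^2\,ds$.

By (12), a Poisson count with mean $vm$ lies in a given set of at most $K$ integers with probability at most $K/\sqrt{vm}$. Pinsker's inequality, followed by Jensen's inequality, gives

$$\mathbb P_0\big(F\cap\text{(d)}\big)\le C/A+C\sqrt{\mathbb E_0[H_q]}.$$

Each time $s$ belongs to $(t-m,t]$ for a fraction at most $2m/L$ of the values of $q$. The average of $\mathbb E_0[H_q]$ is therefore at most $2\mathbb E_0[\mathcal E]/(A^2Q)\le2/A^2$. Another application of Jensen's inequality bounds the average probability by $C/A$.

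The event $F$ does not depend on $q$. Adding the four bounds thus proves (13). ∎

### A.10. Proof of Theorem 1

**Lower bounds.** For fixed $t$, apply Lemma 6 to

$$G(\lambda)=\mathbf 1\{|u_t-u^*(\lambda)|\le\epsilon/\sqrt{1+t}\}.$$

By Lemma 1, its integral is at most $C\epsilon/\sqrt{1+t}$. For a small constant $\epsilon$, we get $\mathbb E_0[G(\Lambda)]\le1/2$, so $\mathbb E_0[e_t^2]\ge c/(1+t)$. The second bound in (5), together with (7), shows that every policy satisfies

$$\mathbb E[\mathrm{Reg}_\Lambda(\pi)]\ge c\log n.\tag{15}$$

This settles the rising regime.

In the other two regimes, sum Proposition 3 over the $N+1$ phases. Concavity of the logarithm gives

$$\log(1+n)\le\frac{N+1}\theta\log\Big(1+\frac1{N+1}\,\mathbb E_0\int_0^ne_t^2\,dt\Big)+C(N+1).$$

Therefore $\mathbb E_0\int_0^ne_t^2\,dt\ge(N+1)(c\,n^{\theta/(N+1)}-1)$. By (5) and (7),

$$\mathbb E[\mathrm{Reg}_\Lambda(\pi)]+C(N+1)+C\log n\ge c(N+1)n^{\theta/(N+1)}.$$

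If $N+1\le\log n$, then (15) bounds the left-hand side by a constant multiple of the expected regret, which proves the claim. If $N+1>\log n$, then $\Gamma_\theta(n,N)\le2\log n$, and (15) suffices.

**Upper bounds.** The rising regime is Proposition 2(iii). In the other regimes, take

$$M+1=\min\{N+1,\lfloor\log_8n\rfloor\},\qquad t_j=n^{j/(M+1)}\quad\text{for }j\ge1.$$

All ratios $\rho_j$ equal $n^{1/(M+1)}\ge8$. Proposition 2 gives regret at most $C(M+1)n^{\theta/(M+1)}$.

If $M=N$, then $n^{\theta/(N+1)}\ge2$, so this bound is at most $C\,\Gamma_\theta(n,N)$. If $M<N$, the ratios are at most $64$ and the bound is at most $C\log n$. This suffices because $\Gamma_\theta(n,N)\ge\theta\log n$. ∎

### A.11. Proof of Proposition 4

**Part (i).** In the first phase, apply (11) to both $\phi^*_\mu$ and $\phi^*_\Lambda$, and average over the prior. This gives

$$\mathbb E\big[(u_t-\phi^*_\Lambda(X_t,t))^2\big]\ge\frac12\mathrm{Var}\big(u^*(\Lambda)\big)-C\Big(\frac{\log n}n+\frac{(1+t)^2}{n^2}\Big).$$

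The variance is positive by Lemma 1. For large $n$ and a small constant $\epsilon\in(0,1)$, the right-hand side is at least $c$ when $t\le\epsilon n$. By (4), the expected regret is at least $c\min\{\epsilon n,\,n/(N+1)\}\ge c\epsilon n/(N+1)$.

**Part (ii).** Proposition 3, applied to the first phase, gives $\mathbb E_0\int_0^ne_t^2\,dt\ge c(n/(N+1))^\theta-1$. The lower bound follows from (5), (7), and (15), as in A.10.

For the upper bound, let $t^*$ be the smallest multiple of $n/(N+1)$ that is at least $8$. Change the table only at those times $t^*,8t^*,8^2t^*,\dots$ that do not exceed $n/8$. Then $8\le\rho_0\le8t^*$, and all other ratios lie in $[8,64]$. There are at most $C\log n$ phases, and $t^*\le8+n/(N+1)$. Proposition 2 completes the proof. ∎

### A.12. Proof of Proposition 5

**Part (i).** The expected revenue of any policy is at most $R(1)\mathbb E[U_n]=R(1)\mathbb E[X_n]/\lambda$. In the construction from $\Pi$, full production maximizes $X_n$ on every path, and it attains this bound with equality. Maintenance costs differ between policies by at most $\bar b$.

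**Part (ii).** Every policy earns

$$J^\pi_\lambda=\mathbb E\Big[\frac{X_n}\lambda-\frac{X_n^2}{2n}\Big]=\frac n{2\lambda^2}-\frac{\mathbb E[(X_n-n/\lambda)^2]}{2n}.$$

Consider the table that uses full load below an integer level $k\le n/2$ and zero load otherwise. It ends at $k$ except with exponentially small probability, uniformly over $\lambda\in[2,3]$. Taking $k=\lfloor n/\lambda\rfloor$ shows that $J^*_\lambda=n/(2\lambda^2)-o(1)$, again uniformly.

Under any single table, $z(\lambda)=\mathbb E[X_n\mid\Lambda=\lambda]/n$ is nondecreasing, by the coupling in Step 2 of A.9. Thus $z(\Lambda)$ and $1/\Lambda$ have nonpositive covariance, and

$$\frac{\mathbb E[(X_n-n/\Lambda)^2]}{2n}\ge\frac n2\mathrm{Var}\big(z(\Lambda)-1/\Lambda\big)\ge\frac n2\mathrm{Var}(1/\Lambda).$$

The table with $k=\lfloor n\,\mathbb E[1/\Lambda]\rfloor$ attains this bound up to $o(1)$.

With one re-optimization, use full load until time $n/10$. Let $\hat\lambda$ be the projection of $10X_{n/10}/n$ onto $[2,3]$, so that $\mathbb E[(\hat\lambda-\lambda)^2]=O(1/n)$. Then install the table with $k=\lfloor n/\hat\lambda\rfloor$. Since $\lambda n/10\le0.3n$ and $n/3-1\le k\le n/2$, the process ends at $k$ except with exponentially small probability. The regret is therefore at most $Cn\,\mathbb E[(\hat\lambda-\lambda)^2]+o(1)=O(1)$. ∎
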